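# Bayesian Games in One Block: A Short Proof of the Linear-Size Conversion to Networks of Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Gal and Pfeffer (2008) proved that every Bayesian game has an equivalent Network of Influence Diagrams (NID) of linear size. This paper gives a simpler proof. Each type receives one decision node, and the term that each type profile contributes to its expected payoff receives one utility node. The resulting NID has a single block, with no random moves and no auxiliary decisions. Its strategies and expected utilities are those of the Bayesian game, so both directions of the equivalence follow at once. A variant of the construction keeps the original set of agents.

## 1. Introduction

Graphical languages describe a game through small, local pieces. Multi-agent influence diagrams (MAIDs) do this for a game on which all agents agree (Koller & Milch, 2003). Networks of Influence Diagrams connect several MAIDs, called blocks, so that agents can disagree about the game or about how others play it (Gal & Pfeffer, 2008). In economics, the standard model of such uncertainty is the Bayesian game (Harsanyi, 1967).

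The main theorem of Gal and Pfeffer (2008, Theorem 6.2) says that any Bayesian game can be rewritten as a NID with the same equilibria and only a constant-factor increase in size. Their proof builds a block for each type. In that block a chance node draws the types of the other agents, and further nodes use the draw to fetch those agents' actions from other blocks. The other agents also receive auxiliary decisions and utilities. The expected payoff of the type is then recovered by a d-separation argument, followed by conditioning and marginalization.

We show that these steps can be dropped. The expected payoff of a type is a sum over type profiles, and an agent's utility in a MAID is a sum over utility nodes. It therefore suffices to give each term its own node. The ingredients are classical: treating types as players is Selten's idea, and the term-by-term decomposition appears in the work of Howson and Rosenthal (1974) and of Oliehoek, Whiteson, and Spaan (2012). Our contribution is to show that they yield the NID theorem directly, for any number of agents and without a common prior.

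Sections 2 and 3 recall the syntax and semantics of NIDs. Section 4 states the results and gives an example. Section 5 discusses earlier work, and Section 6 concludes. The proofs, which use only the definitions, are in Appendix A.

## 2. NID Syntax

The definitions in this section and the next are those of Gal and Pfeffer (2008).

A MAID is a directed acyclic graph of chance, decision and utility nodes. Every decision and utility node is owned by an agent. A chance node has a distribution conditional on its parents, and a utility node has a table giving one real number for each value of its parents. The *informational parents* of a decision are the nodes its owner observes when making it. Agents recall their earlier decisions and observations.

A NID is a collection of MAIDs, called *blocks*. For each decision $D$ in a block $K$, and each agent $\beta$ that makes a decision in $K$, the block has a chance node $\mathrm{Mod}[\beta,D]$, which is a non-informational parent of $D$. Its value is a block containing $D$, namely the one that $\beta$ believes is used to make that decision. If $\beta$ owns $D$ and this value can be $L\neq K$, then $\beta$ *self-models* from $K$ to $L$. An agent's self-modeling steps may not form a cycle.

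We call a Mod node *default* if it always equals the block in which it lies. By the convention of Gal and Pfeffer (2008, Section 2.2), default nodes are left out of the description of a block.

The *size* of a NID is the number of nodes, edges, listed values and table entries in its description. A number or a label counts as one unit, and a constant Mod node is recorded by naming its value.

## 3. NID Semantics

The meaning of a NID is given by a single MAID built from its blocks.

### 3.1 Conversion to MAIDs

Let $D$ be a decision of agent $\alpha$ in block $K$. It is replaced by a decision node $\mathrm{BR}[D]^K$, owned by $\alpha$, and by a copy $D^K_\beta$ for each agent $\beta$ of the block. The copies are determined by two rules:

$$
D^K_\alpha=
\begin{cases}
\mathrm{BR}[D]^K & \text{if } \mathrm{Mod}[\alpha,D]^K=K,\\
D^L_\alpha & \text{if } \mathrm{Mod}[\alpha,D]^K=L\neq K,
\end{cases}
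\tag{1}
$$

$$
D^K_\beta=D^L_\alpha \quad\text{if } \beta\ne\alpha \text{ and } \mathrm{Mod}[\beta,D]^K=L. \tag{2}
$$

Chance and utility nodes that descend from a decision are also copied for each agent $\beta$. Each such copy keeps its table and reads $\beta$'s copies of its parents. The remaining nodes are shared by all agents. The node $\mathrm{BR}[D]^K$ observes $\alpha$'s copies of the informational parents of $D$. The utility of an agent is the sum, over all blocks, of its copies of the utility nodes it owns.[^1]

### 3.2 Equilibrium Conditions

A strategy profile $\sigma$ gives each BR node a distribution conditional on what it observes. This turns the MAID into a Bayesian network. The profile is an *equilibrium* if the strategy at each BR node maximizes its owner's expected utility when all other strategies are held fixed.

**Definition 3.1.** A *NID equilibrium* is obtained from an equilibrium $\sigma$ of the MAID by recording two strategies for each decision $D$, owned by $\alpha$, in each block $K$. The *best response* strategy is the one that $\sigma$ assigns to $\mathrm{BR}[D]^K$. The *actually played* strategy is the distribution of $D^K_\alpha$ under $\sigma$, given the informational parents.

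## 4. Representing Bayesian Games

A Bayesian game $B$ has agents $1,\dots,n$. Agent $i$ has a finite set of types $\mathbf T_i$, a finite set of actions $\mathbf C_i$, beliefs $p_i(\mathbf t_{-i}\mid t_i)$ and a utility function $u_i(\mathbf t,\mathbf c)$. Here $\mathbf t$ ranges over $\mathbf T=\prod_i\mathbf T_i$ and $\mathbf c$ over $\mathbf C=\prod_i\mathbf C_i$. The beliefs are arbitrary: they may be correlated, contain zeros, or be inconsistent with a common prior. As in Gal and Pfeffer (2008, Section 6), the game is given by explicit tables, so its size is at least $n|\mathbf T||\mathbf C|$.

We take the sets $\mathbf T_i$ to be disjoint. A strategy profile $\sigma$ assigns to each type $s\in\mathbf T_i$ a distribution $\sigma_s$ over $\mathbf C_i$. Write

$$
w_{i,\mathbf t}(\mathbf c)=p_i(\mathbf t_{-i}\mid t_i)\,u_i(\mathbf t,\mathbf c).
$$

The expected payoff of type $s\in\mathbf T_i$ is, by definition,

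$$
V_s(\sigma)=\sum_{\mathbf t\,:\,t_i=s}\ \sum_{\mathbf c\in\mathbf C}\Bigl(\prod_{j=1}^n\sigma_{t_j}(c_j)\Bigr)\,w_{i,\mathbf t}(\mathbf c). \tag{3}
$$

The profile is a *Bayesian Nash equilibrium* if every $\sigma_s$ maximizes $V_s$ when the other components are held fixed.

**Definition 4.1** (Gal & Pfeffer, 2008, Definition 6.1). Let $f$ map the types of $B$ to (block, agent) pairs of a NID. Say that a NID equilibrium *matches* a profile $\sigma$ of $B$ if, whenever $f(s)=(K,\alpha)$, the best response and actually played strategies of $\alpha$ in $K$ both equal $\sigma_s$. The NID is *equivalent* to $B$ if, for some injective $f$:

1. every Bayesian Nash equilibrium is matched by a NID equilibrium, and
2. every NID equilibrium matches a Bayesian Nash equilibrium.

Appendix A gives the new proof of their theorem.

**Theorem 4.2.** *Each Bayesian game $B$ has an equivalent NID of size $O(n|\mathbf T||\mathbf C|)$, with an absolute implied constant. In particular, the size of the NID is linear in that of $B$.*

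The whole construction can be seen in a small case, adapted from Gal and Pfeffer's baseball scenario.

**Example 4.3.** Alice decides whether to steal a base, and Bob decides whether to pitch out. Alice's type is the speed of her runner, *fast* or *slow*. Bob has one type, *bob*, which gives probability $0.3$ to *fast*. The NID has one block, three decisions, and the four utility nodes of Table 1. Adding Bob's two nodes averages over Alice's type, so no node has to draw that type.

| Owner | Parents | Value at actions $\mathbf c$ |
|---|---|---|
| *fast* | $D_{fast},\,D_{bob}$ | $u_{\text{Alice}}((fast,bob),\mathbf c)$ |
| *slow* | $D_{slow},\,D_{bob}$ | $u_{\text{Alice}}((slow,bob),\mathbf c)$ |
| *bob* | $D_{fast},\,D_{bob}$ | $0.3\,u_{\text{Bob}}((fast,bob),\mathbf c)$ |
| *bob* | $D_{slow},\,D_{bob}$ | $0.7\,u_{\text{Bob}}((slow,bob),\mathbf c)$ |

Table 1: Utility nodes for Example 4.3

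The agents of this NID are the types of the game, as Definition 4.1 permits, and its default Mod nodes are omitted as usual. The method depends on neither choice. Placing the same tables in several blocks gives the following supplement, which is not needed for Theorem 4.2.

**Proposition 4.4.** *The NID in Theorem 4.2 can be chosen so that its agents are those of $B$, the map $f$ sends each type of agent $i$ to a pair $(K,i)$, and the size bound holds even with all default Mod nodes written out.*

## 5. Relationship with Earlier Models

The game in which each type is a separate player is known as the Selten model (Harsanyi, 1967) or the type-agent representation (Myerson, 1991). By itself it does not give a linear bound, since the payoff table of a type of agent $i$ has $|\mathbf C_i|\prod_{j\ne i}|\mathbf C_j|^{|\mathbf T_j|}$ entries. The bound comes from keeping the terms of Equation 3 separate.

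The closest precedents keep them separate in the same way. Howson and Rosenthal (1974) use a Selten model to identify the equilibria of a two-person Bayesian game with those of a polymatrix game. Oliehoek et al. (2012) represent a cooperative Bayesian game with a common prior by a factor graph that has one variable per type and one probability-weighted factor per type profile. Our block is that graph with a separate factor for each agent, weighted by the agent's own beliefs. Absorbing beliefs into utilities is also standard (Myerson, 1991). Gal and Pfeffer mention this device in their Section 4.2, but do not use it in their proof.

Other graphical languages for incomplete information include Bayesian action-graph games (Jiang & Leyton-Brown, 2010) and incomplete information MAIDs (Foxabbott, Subramani, & Ward, 2025). Their representation theorems concern those languages. The only earlier proof of Theorem 4.2 that we know is Gal and Pfeffer's.

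Their construction retains an advantage for modeling, because it displays the hierarchy of beliefs as a graph of blocks, whereas ours stores the beliefs in utility tables. Also, our one-block NID has more agents, and so more copies of each node in its MAID. Neither feature enters the statement of the theorem.

## 6. Conclusion

The linear-size conversion from Bayesian games to NIDs rests on one property of the language, that utility nodes add. When each term of a type's expected payoff has its own node, the equilibrium conditions of the NID are the same conditions that define a Bayesian Nash equilibrium. In particular, neither random Mod nodes nor cycles between blocks are needed for equivalence in the sense of Definition 4.1.

## 7. Appendix A

**Theorem 4.2:** *Each Bayesian game $B$ has an equivalent NID of size $O(n|\mathbf T||\mathbf C|)$.*

*Proof.* Take a single block $K$ whose agents are the types of $B$ and whose Mod nodes are all default. Its other nodes are as follows.

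1. Each type $s\in\mathbf T_i$ owns a decision $D_s$ with domain $\mathbf C_i$ and no informational parents.
2. For each $i$ and each $\mathbf t\in\mathbf T$, the type $t_i$ owns a utility node with parents $D_{t_1},\dots,D_{t_n}$ and table $w_{i,\mathbf t}$.

This is a NID, since the block is acyclic, each agent decides once, and no agent self-models. The map $f(s)=(K,s)$ is injective.

By Equations 1 and 2, every copy of $D_s$ in the MAID equals $\mathrm{BR}[D_s]^K$. The BR nodes have no parents. Hence a strategy profile of the MAID is just a profile $\sigma$ of $B$, and under it these nodes are independent with distributions $\sigma_s$. The parents of the utility node for $(i,\mathbf t)$ therefore take the value $\mathbf c$ with probability $\prod_j\sigma_{t_j}(c_j)$. Summing over the nodes owned by $s$, the expected utility of $s$ is exactly $V_s(\sigma)$ in Equation 3.

So the equilibria of the MAID are the Bayesian Nash equilibria of $B$. In each of them, the best response and actually played strategies of $s$ are the distributions of $\mathrm{BR}[D_s]^K$ and of a copy equal to it, so both are $\sigma_s$. This gives both conditions of Definition 4.1.

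There are at most $2n|\mathbf T|$ nodes, each with at most $|\mathbf C|$ actions or table entries. Edges leaving a decision with only one action can be deleted without effect, after which each utility node has at most $\log_2|\mathbf C|$ parents. The size is thus $O(n|\mathbf T||\mathbf C|)$.[^2] $\square$

**Proposition 4.4:** *The NID can be chosen so that its agents are those of $B$, the map $f$ sends each type of agent $i$ to a pair $(K,i)$, and the size bound holds even with all default Mod nodes written out.*

*Proof.* Suppose first that every agent has at least two actions. Fix a type profile $\mathbf t^*$. For $s\in\mathbf T_i$, let $h(s)$ be $\mathbf t^*$ with its $i$th coordinate replaced by $s$.

Create one block for each $\mathbf t\in\mathbf T$. In block $\mathbf t$, each agent $i$ owns a decision $D_i$, with domain $\mathbf C_i$ and no informational parents, and a utility node with parents $D_1,\dots,D_n$ and table $w_{i,\mathbf t}$. The node $\mathrm{Mod}[i,D_i]$ has the constant value $h(t_i)$, and all other Mod nodes are default. In block $h(t_i)$ the node $\mathrm{Mod}[i,D_i]$ is itself default, so self-modeling ends after at most one step and has no cycles. The map $f(s)=(h(s),i)$, for $s\in\mathbf T_i$, is injective.

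For $s\in\mathbf T_i$, write $X_s=\mathrm{BR}[D_i]^{h(s)}$, and let $\sigma_s$ be the strategy at this node. By Equations 1 and 2, every copy of $D_i$ in block $\mathbf t$ equals $X_{t_i}$. In particular, both strategies recorded at $f(s)$ equal $\sigma_s$. The nodes $X_s$ are distinct and independent, so the expected utility of agent $i$, summed over all blocks, is

$$
\sum_{\mathbf t\in\mathbf T}\sum_{\mathbf c\in\mathbf C}\Bigl(\prod_j\sigma_{t_j}(c_j)\Bigr)w_{i,\mathbf t}(\mathbf c)=\sum_{s\in\mathbf T_i}V_s(\sigma).
$$

For $s\in\mathbf T_i$, only the term $V_s$ involves $\sigma_s$. The equilibrium condition at $X_s$ is therefore the Bayesian Nash condition for $s$. The remaining BR nodes affect no utility, so every strategy is optimal there. Thus a profile of the MAID is an equilibrium if and only if its components $\sigma_s$ form a Bayesian Nash equilibrium. This proves equivalence.

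At most $\log_2|\mathbf C|$ agents decide in a block. Each of the $|\mathbf T|$ blocks therefore has size $O(n|\mathbf C|)$, including all its Mod nodes and edges.

Finally, if agent $i$ has only one action, leave its decision and utility node out of these blocks, and fix its action in the other tables. Give each $s\in\mathbf T_i$ a separate block $K_s$ containing only $D_i$ and its default Mod node, and set $f(s)=(K_s,i)$. The strategies of these types are forced in both games, and the argument for the other agents is unchanged. This adds at most $n|\mathbf T|$ blocks in all, each of constant size. $\square$

[^1]: In our constructions all copies of a utility node are equal. Crediting all of them to the owner would multiply its utility by a positive constant and change no equilibrium.

[^2]: Each table entry takes one multiplication, so the conversion also runs in linear time. If numbers are charged by their length, one can avoid repeating a probability throughout a table. Give the utility node a private binary chance parent that is true with probability $p_i(\mathbf t_{-i}\mid t_i)$, and let the node pay $u_i(\mathbf t,\mathbf c)$ when that parent is true and $0$ otherwise. The table doubles in length and the expectation is unchanged.
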